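# On the Semi-Local Convergence of a Fifth-Order Method: The Kantorovich Condition Suffices in Hilbert Spaces but Not in All Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the three-step method of Cordero, Hueso, Martínez and Torregrosa, which has order five for smooth operators. We assume only that the first derivative, normalized at the starting point, is Lipschitz continuous with constant $L$ on a specified ball. Let $\eta$ bound the first Newton step. In Hilbert spaces we prove convergence whenever $L\eta\le 1/2$, and this constant is optimal. In Banach spaces we prove convergence whenever $L\eta\le 0.493$, and we show that the method can break down for some $L\eta<1/2$. The error bounds are explicit. When the criteria hold strictly, they give R-order four, which is best possible under these assumptions. A majorizing sequence that uses a center Lipschitz constant also weakens the hypotheses and reduces the error bounds of a theorem of Argyros, Argyros, Shakhno and Yarmola.

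## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, and let $G:\Omega\subset X\to Y$ be Fréchet differentiable on an open convex set $\Omega$. We look for a solution $x_*$ of
$$G(x)=0 \tag{1}$$
by the iteration
$$
\begin{aligned}
y_k&=x_k-G'(x_k)^{-1}G(x_k),\\
z_k&=x_k-2\big(G'(x_k)+G'(y_k)\big)^{-1}G(x_k),\\
x_{k+1}&=z_k-G'(y_k)^{-1}G(z_k),\qquad k=0,1,\dots
\end{aligned}\tag{2}
$$
The first two substeps form the method of Weerakoon and Fernando [1]. Method (2) has local order five for smooth systems [2]; see also [3] for scalar methods of this kind.

Let $\eta$ bound $\|G'(x_0)^{-1}G(x_0)\|$, and let $L$ be a Lipschitz constant of $G'(x_0)^{-1}G'$ on a suitable ball about $x_0$. Kantorovich's theorem [4] gives convergence of Newton's method when $L\eta\le1/2$. We ask whether the same condition suffices for Method (2).

The closest earlier result is due to Argyros, Argyros, Shakhno and Yarmola [5]. They prove semi-local convergence of (2) in terms of $L$ and a center Lipschitz constant $L_0$, provided that a scalar sequence stays below $1/L_0$. For $L_0=L$, their criterion forces $L\eta<2/5$ (Remark 1). Related fifth-order schemes are studied by recurrence relations in [6–9] and by majorants in [10]. For the two-step Newton method with a frozen derivative, $L\eta\le1/2$ is known to suffice in every Banach space [11]. We know of no earlier sharp criterion for (2).

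For Method (2), the answer depends on the space. We prove the following.

* If $X$ is a Hilbert space, then $L\eta\le1/2$ suffices, with the Lipschitz condition on a ball of radius $2\eta$ (Theorem 1). The constant cannot be increased (Example 1).
* In any Banach space, $L\eta\le0.493$ suffices, with a ball of radius $\eta/0.493$ (Theorem 1).
* In $\mathbb R^4$ with the $\ell^1$ norm, the method can break down although $L\eta<1/2$ and the Lipschitz condition holds globally (Theorem 4).
* A result with both constants $L_0$ and $L$ holds under weaker hypotheses than those of [5, Theorem 1], and has strictly smaller error bounds (Theorem 2).

Thus the best constant valid in all Banach spaces lies in $[0.493,\,1/2)$. We do not determine its exact value.

The proofs expand $G$ about $y_k$ and, as in Kantorovich's argument, renormalize the equation at each step. In Hilbert spaces we also use a vector form of the two-point inequality of Wells [12] (see also Le Gruyer [13]), which we derive where it is needed.

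Section 2 contains the scalar estimates. Convergence and uniqueness are proved in Section 3, and Section 4 is devoted to examples.

## 2. Majorizing Sequences

Define the following functions of $h\in(0,1/2]$:
$$
\beta=\frac{h^2}{2-h},\qquad \omega=\frac{h^2}{2(1-h)},\qquad \rho=\frac{\beta^2}{2(1-h)},\qquad \alpha=\omega+\rho,\qquad D=1-h-\alpha .
$$
Note that $\beta\le\omega\le\alpha$. We treat two cases in parallel, each with its own constant $H$ and function $N$.

**Case I** ($X$ is a Hilbert space):
$$H=\frac12,\qquad N(h)=\frac{2h^2(\alpha+\beta)}{9D}.$$

**Case II** ($X$ is any Banach space):
$$H=0.493,\qquad N(h)=\frac{8\omega^2-\beta^2}{16(1-h)}+\frac{\alpha\omega^2}{2(1-h)D}+\frac{\rho^2}{2D}.$$

Put $d=D(H)$. Then $d=2/9$ in Case I and $d=0.2416\ldots$ in Case II.

**Lemma 1.** *In both cases, for $0<h\le H$,*
$$D(h)\ge d,\qquad h+\alpha(h)\le(1-d)\frac hH,\qquad N(h)\le d\,h\Big(\frac hH\Big)^3. \tag{3}$$

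**Proof.** The quotients of $\beta,\omega,\rho,\alpha$ by $h^2$ are positive and increasing. Hence $D$ decreases and $(h+\alpha)/h$ increases, which gives the first two inequalities. The function
$$\frac{8\omega^2-\beta^2}{h^4}=\frac2{(1-h)^2}-\frac1{(2-h)^2}$$
is also positive and increasing. So $N(h)/h^4$ increases in both cases, and it suffices to check that $N(H)\le dH$.

At $h=1/2$ we have $\beta=1/6$, $\alpha=5/18$ and $D=2/9$. Thus $N(H)=1/9=dH$ in Case I.

At $h=0.493$ we have $0.1612<\beta<0.1613$, $\omega<0.2397$, $\rho<0.0257$, $\alpha<0.2654$ and $D>0.2416$. Thus, in Case II,
$$N(H)<0.0535+0.0623+0.0014<0.119<dH.\qquad\square$$

Given $L,\eta>0$ with $\theta:=L\eta/H\le1$, set
$$L_k=d^{-k}L,\qquad \eta_k=d^k\theta^{4^k-1}\eta,\qquad r_k=\frac{\eta_k}H,\qquad h_k=L_k\eta_k. \tag{4}$$
Then
$$h_k=H\theta^{4^k}\le H,\qquad \eta_{k+1}=d\,\eta_k\Big(\frac{h_k}H\Big)^3,\qquad r_{k+1}\le d\,r_k. \tag{5}$$

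To make use of a further constant $L_0>0$, let $t_0=0$, $s_0=\eta$ and
$$
\begin{aligned}
b_k&=\frac{L(s_k-t_k)^2}{2-L_0(t_k+s_k)},\\
t_{k+1}&=s_k+\frac{L\big((s_k-t_k)^2+b_k^2\big)}{2(1-L_0s_k)},\\
s_{k+1}&=t_{k+1}+\frac{L\big((t_{k+1}-s_k)^2+b_k^2\big)}{2(1-L_0t_{k+1})}.
\end{aligned}\tag{6}
$$
Suppose that
$$L_0t_k<1\quad\text{and}\quad L_0s_k<1\qquad\text{for all }k. \tag{7}$$
Then $t_k<s_k<t_{k+1}$ and $0<b_k\le t_{k+1}-s_k$. So $t_k$ and $s_k$ increase to a common limit $t_*\le1/L_0$.

For comparison, the sequence of [5] is given by $\delta_0=0$, $\mu_0=\eta$ and
$$
\begin{aligned}
\sigma_k&=\mu_k+\frac{L(1+L_0\delta_k)(\mu_k-\delta_k)^2}{(1-L_0\delta_k)\big(2-L_0(\delta_k+\mu_k)\big)},\qquad
\delta_{k+1}=\sigma_k+\frac{L(\sigma_k-\delta_k)^2}{2(1-L_0\mu_k)},\\
\mu_{k+1}&=\delta_{k+1}+\frac{L\big(\sigma_k-\mu_k+\frac12(\delta_{k+1}-\sigma_k)\big)(\delta_{k+1}-\sigma_k)}{1-L_0\delta_{k+1}}.
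\end{aligned}
$$
The weaker of the two criteria in that paper is
$$\delta_k\le\mu_k<1/L_0\qquad\text{for all }k. \tag{8}$$
The resulting error bound is $\delta_*-\delta_k$, where $\delta_*=\lim\delta_k$.

**Lemma 2.** *Condition (8) implies (7), and $t_*-t_k<\delta_*-\delta_k$ for every $k\ge0$.*

**Proof.** Put $B_k=\sigma_k-\mu_k$ and $C_k=\delta_{k+1}-\sigma_k$. These numbers are positive under (8). We show by induction that
$$t_k\le\delta_k,\qquad s_k-t_k\le\mu_k-\delta_k.$$
Both are equalities for $k=0$. If they hold for $k$, then $s_k\le\mu_k$ and $b_k\le B_k$. Since
$$(s_k-t_k)^2+b_k^2\le(\sigma_k-\delta_k)^2,$$
we also have $b_k\le t_{k+1}-s_k\le C_k$. Therefore
$$t_{k+1}-t_k\le\delta_{k+1}-\delta_k-B_k, \tag{9}$$
and $t_{k+1}\le\delta_{k+1}$. Finally, $b_k^2\le B_kC_k$ gives
$$s_{k+1}-t_{k+1}\le\frac{L(C_k^2+B_kC_k)}{2(1-L_0\delta_{k+1})}\le\mu_{k+1}-\delta_{k+1}.$$
This completes the induction and proves (7). Summing (9) gives the strict inequality. $\square$

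**Remark 1.** Let $L_0=L$. For $L\eta=2/5$ one finds $L\delta_1=17/24$, $L\mu_1=41/48$ and $L\sigma_1=41/36>1$. These quantities increase with $L\eta$ as long as the denominators are positive. Since (8) implies $\sigma_1\le\delta_2<1/L$, it requires $L\eta<2/5$.

## 3. Semi-Local Convergence

Write $U[x,r]$ for the closed ball with center $x$ and radius $r$. In the following hypotheses, $\eta$, $L$, $L_0$ and $r$ are positive.

**Hypothesis 1.** *The operator $G'(x_0)$ has a bounded inverse, and $\|G'(x_0)^{-1}G(x_0)\|\le\eta$.*

**Hypothesis 2.** *$U[x_0,r]\subset\Omega$, and $\|G'(x_0)^{-1}(G'(p)-G'(\tilde p))\|\le L\|p-\tilde p\|$ for $p,\tilde p\in U[x_0,r]$.*

**Hypothesis 3.** *$\|G'(x_0)^{-1}(G'(p)-G'(x_0))\|\le L_0\|p-x_0\|$ for $p\in U[x_0,r]$.*

Our main result uses only the first two.

**Theorem 1.** *Take $(H,d)=(1/2,\,2/9)$ if $X$ is a Hilbert space, or $(H,d)=(0.493,\,D(0.493))$ if $X$ is any Banach space. Assume Hypotheses 1 and 2 with $r=\eta/H$, and*
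$$L\eta\le H.$$
*Then Method (2) is well defined, all the points $x_k,y_k,z_k$ lie in $U[x_0,r]$, and $x_k$ converges to a solution $x_*$ of (1). Moreover,*
$$\|x_k-x_*\|\le\frac\eta H\,d^{\,k}\Big(\frac{L\eta}H\Big)^{4^k-1},\qquad k\ge0. \tag{10}$$

In a Hilbert space, (10) reads
$$\|x_k-x_*\|\le2\eta\,(2/9)^k(2L\eta)^{4^k-1}.$$

The proof needs two lemmas about a single step. We use the fact that Method (2) is unchanged when $G$ is multiplied on the left by an invertible operator, and that it commutes with invertible affine changes of variable.

**Lemma 3.** *Suppose that one step of (2), applied to a map $F$, takes $x$ to $y,z,x^+$. Put $R(p)=F(p)-F(y)-F'(y)(p-y)$. Then*
$$\big(F'(x)+F'(y)\big)(z-y)=\big(F'(x)-F'(y)\big)(y-x), \tag{11}$$
$$F'(y)(x^+-y)=-F(y)-R(z), \tag{12}$$
$$F(x^+)=R(x^+)-R(z). \tag{13}$$
*If $F'$ is $K$-Lipschitz on a convex set containing $x,y,p,\tilde p$, then $\|F(y)\|\le\frac K2\|y-x\|^2$ and*
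$$\|R(p)-R(\tilde p)\|\le\frac K2\|p-\tilde p\|\big(\|p-y\|+\|\tilde p-y\|\big). \tag{14}$$
*In particular, $\|R(p)\|\le\frac K2\|p-y\|^2$.*

**Proof.** The first two substeps give $(F'(x)+F'(y))(z-x)=2F'(x)(y-x)$, which is equivalent to (11). Substituting $F(z)=F(y)+F'(y)(z-y)+R(z)$ in the third substep gives (12). The same expansion at $x^+$ then gives (13).

The vector $F(y)$ equals the Taylor remainder $F(y)-F(x)-F'(x)(y-x)$, which gives its bound. For (14), integrate $\|R'(\xi)\|\le K\|\xi-y\|$ along the segment from $\tilde p$ to $p$. $\square$

**Lemma 4.** *In either Case I or Case II, let $0<h\le H$. Suppose that $F$ takes values in $X$ and has a $1$-Lipschitz derivative on $U[0,h/H]\subset X$, with $F'(0)=I$ and $\|F(0)\|\le h$. Then the step of (2) from $x=0$ is well defined, and*
$$\max\{\|y\|,\|z\|,\|x^+\|\}\le h+\alpha,\qquad \|F'(x^+)^{-1}\|\le\frac1D,\qquad \|F'(x^+)^{-1}F(x^+)\|\le N(h).$$

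**Proof.** All points at which $F$ is evaluated below have norm at most $h+\alpha$. By (3), they lie in $U[0,h/H]$.

We have $y=-F(0)$, so $\|y\|\le h$. Set
$$A=I-F'(y),\qquad M=\tfrac12\big(I+F'(y)\big)=I-\tfrac12A.$$
Since $\|A\|\le h$, the Neumann series shows that $\Gamma=F'(y)^{-1}$ and $M^{-1}$ exist, with
$$\|\Gamma\|\le\frac1{1-h},\qquad \|M^{-1}\|\le\frac2{2-h}.$$
By (11) and (12),
$$\|z-y\|\le\frac{h\|A\|}{2-h}\le\beta,\qquad \|x^+-y\|\le\frac{h^2+\beta^2}{2(1-h)}=\alpha. \tag{15}$$
Thus $\|I-F'(x^+)\|\le h+\alpha=1-D$. So $\Gamma_+=F'(x^+)^{-1}$ exists and $\|\Gamma_+\|\le1/D$. It remains to bound $\Gamma_+F(x^+)$.

*Case I.* We shall prove that
$$\|x^+-z\|\le\tfrac49h^2. \tag{16}$$
By (13)–(15), this gives $\|F(x^+)\|\le\frac29h^2(\alpha+\beta)$, as required.

Let $\Phi(p)=p-y-F(p)$. Then $\Phi(0)=0$, $\Phi'(0)=0$, $\Phi(y)=-F(y)$ and $\Phi'(y)=A$. Put
$$E=\Phi(y)-\tfrac12Ay,\qquad \kappa=\|A\|/h\in[0,1].$$
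The vector $E$ is the error of the trapezoidal rule on $[0,y]$. We first show that $E$ and $A$ cannot both be large.

For $\|p\|\le h/2$, expand $\Phi(y/2+p)$ about $0$ and about $y$:
$$
\|\Phi(\tfrac y2+p)\|\le\tfrac12\|p+\tfrac y2\|^2,\qquad
\|\Phi(\tfrac y2+p)-E-Ap\|\le\tfrac12\|p-\tfrac y2\|^2 .
$$
The parallelogram law gives
$$\|E+Ap\|\le h^2/4+\|p\|^2.$$
For $\xi\ne0$, choose $p=A^*\xi/(2\|\xi\|)$ and take the inner product with $\xi$. This yields the Wells-type inequality
$$\frac4{h^2}\langle\xi,E\rangle\le\|\xi\|-\frac{\|A^*\xi\|^2}{h^2\|\xi\|}=(1-\kappa^2)\|\xi\|+\frac{Q(\xi)}{\|\xi\|}, \tag{17}$$
where $Q(\xi)=\kappa^2\|\xi\|^2-h^{-2}\|A^*\xi\|^2$. The quadratic form $Q$ is nonnegative, so $\sqrt Q$ is a seminorm. Since $\|A^*\|=\kappa h$, there are unit vectors $u_j$ with $Q(u_j)\to0$.

Let $\ell$ be any unit vector, and put $m=\|A^*\ell\|/h\le1$. The line $\ell+\mathbb Ru_j$ meets the sphere $\|\xi\|=9/7$ at two points $\xi_j^\pm$, and $\ell$ lies between them. These points differ from $\ell$ by bounded multiples of $u_j$. Hence $Q(\xi_j^\pm)\to Q(\ell)=\kappa^2-m^2$. Since $\langle\ell,E\rangle\le\max_\pm\langle\xi_j^\pm,E\rangle$, inequality (17) gives in the limit
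$$\frac4{h^2}\langle\ell,E\rangle\le\frac97(1-\kappa^2)+\frac79(\kappa^2-m^2). \tag{18}$$

Now put $b=z-y$ and $c=x^+-z$. By (11), $b=\frac12A(y+b)$, and by (15), $\|b\|\le\frac23\kappa h^2$. Therefore
$$F(z)=-\Phi(y)+(I-A)b+R(z)=-E-\tfrac12Ab+R(z).$$
The third substep, $(I-A)c=-F(z)$, becomes
$$c=E+A\big(c+\tfrac12b\big)-R(z).$$
We may assume $c\ne0$. Taking the inner product with $\ell=c/\|c\|$, we get
$$(1-mh)\|c\|\le\langle\ell,E\rangle+\tfrac12mh\|b\|+\tfrac12\|b\|^2.$$
Divide by $h^2$, and use (18) and $h\le1/2$:
$$
\begin{aligned}
\Big(1-\frac m2\Big)\frac{\|c\|}{h^2}
&\le\frac9{28}(1-\kappa^2)+\frac7{36}(\kappa^2-m^2)+\frac{m\kappa}6+\frac{\kappa^2}{18}\\
&=\frac49\Big(1-\frac m2\Big)-\frac{(7m-3\kappa-4)^2+3(1-\kappa)(5-3\kappa)}{252}.
\end{aligned}
$$
The last fraction is nonnegative because $\kappa\le1$. This proves (16).

*Case II.* We compare $x^+$ with the second Newton iterate $w=y-\Gamma F(y)$. We have $\|w-y\|\le\omega$ and $F(w)=R(w)$. By (12), $w-x^+=\Gamma R(z)$, so $\|w-x^+\|\le\rho$. The remainder
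$$S=F(w)-F(x^+)-F'(x^+)(w-x^+)$$
therefore has norm at most $\rho^2/2$. Solving for $F(x^+)$ gives
$$\Gamma_+F(x^+)=\Gamma\big(R(w)-R(z)\big)+(\Gamma_+-\Gamma)R(w)-\Gamma_+S. \tag{19}$$
The operator $\Gamma_+-\Gamma=\Gamma_+(F'(y)-F'(x^+))\Gamma$ has norm at most $\alpha/((1-h)D)$. So the last two terms of (19) are bounded by the last two terms of $N(h)$.

To treat the first term, let $P(t)=(I-F'(ty))y$ for $0\le t\le1$. This function is $h^2$-Lipschitz, $P(0)=0$, and
$$w-y=\Gamma\int_0^1P(t)\,dt,\qquad z-y=\tfrac12M^{-1}P(1).$$
Introduce the intermediate point $n=y+M^{-1}\int_{1/2}^1P(t)\,dt$. Then
$$\|n-y\|\le\tfrac34\beta,\qquad \|z-n\|=\Big\|M^{-1}\int_{1/2}^1\big(P(1)-P(t)\big)\,dt\Big\|\le\tfrac14\beta.$$
The operator $\Gamma-M^{-1}=\frac12\Gamma AM^{-1}$ has norm at most $\frac1{1-h}-\frac2{2-h}$. Hence
$$
\begin{aligned}
\|w-n\|&=\Big\|\Gamma\int_0^{1/2}P(t)\,dt+(\Gamma-M^{-1})\int_{1/2}^1P(t)\,dt\Big\|\\
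&\le\frac{h^2}{8(1-h)}+\frac{3h^2}8\Big(\frac1{1-h}-\frac2{2-h}\Big)=\omega-\tfrac34\beta .
\end{aligned}
$$
Applying (14) to the pairs $(w,n)$ and $(n,z)$, we obtain
$$\|R(w)-R(z)\|\le\frac12\Big(\omega^2-\frac9{16}\beta^2\Big)+\frac7{32}\beta^2=\frac{8\omega^2-\beta^2}{16}.$$
Multiplication by $\|\Gamma\|\le1/(1-h)$ gives the first term of $N(h)$. $\square$

**Proof of Theorem 1.** With the notation (4), we prove by induction that $x_k$ is defined, $G'(x_k)$ is invertible, and
$$U[x_k,r_k]\subset U[x_0,r],\qquad \|G'(x_k)^{-1}G'(x_0)\|\le d^{-k},\qquad \|G'(x_k)^{-1}G(x_k)\|\le\eta_k. \tag{20}$$
This holds for $k=0$. Assume it for $k$, and define
$$F(p)=L_k\,G'(x_k)^{-1}G(x_k+p/L_k),\qquad \|p\|\le L_kr_k=h_k/H.$$
By (20) and Hypothesis 2, $F$ satisfies the assumptions of Lemma 4 with $h=h_k$. The points $y_k,z_k,x_{k+1}$ are the images of $y,z,x^+$ under $p\mapsto x_k+p/L_k$. By Lemmas 1 and 4 and (5), their distances from $x_k$ are at most
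$$\frac{h_k+\alpha(h_k)}{L_k}\le(1-d)r_k\le r_k-r_{k+1}.$$
So they lie in $U[x_k,r_k]$, and $U[x_{k+1},r_{k+1}]\subset U[x_k,r_k]$. The same lemmas give
$$\|G'(x_{k+1})^{-1}G'(x_k)\|\le\frac1d,\qquad \|G'(x_{k+1})^{-1}G(x_{k+1})\|\le\frac{N(h_k)}{L_k}\le\eta_{k+1}.$$
This proves (20) for $k+1$.

The balls $U[x_k,r_k]$ are nested and their radii tend to zero. Their common point $x_*$ satisfies $\|x_k-x_*\|\le r_k$, which is (10). Finally,
$$\|G'(x_0)^{-1}G(x_k)\|\le(1+Lr)\eta_k\to0,$$
so $G(x_*)=0$. $\square$

When $L_0$ is much smaller than $L$, the sequence (6) provides a useful alternative.

**Theorem 2.** *Let $X$ be any Banach space. Assume (7) and Hypotheses 1–3 with $r=t_*$. Then Method (2) is well defined, remains in $U[x_0,t_*]$, and converges to a solution $x_*$ of (1), with*
$$\|x_k-x_*\|\le t_*-t_k.$$

**Proof.** Put $F=G'(x_0)^{-1}G$. Suppose that $x_k$ and $y_k$ are defined, with $\|x_k-x_0\|\le t_k$ and $\|y_k-x_k\|\le s_k-t_k$. This is true for $k=0$. By Hypothesis 3 and (7), the following inverses exist and satisfy
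$$\|(F'(x_k)+F'(y_k))^{-1}\|\le\frac1{2-L_0(t_k+s_k)},\qquad \|F'(y_k)^{-1}\|\le\frac1{1-L_0s_k}.$$
Identity (11) gives $\|z_k-y_k\|\le b_k\le t_{k+1}-s_k$, so $z_k\in U[x_0,t_*]$. Next, (12) gives $\|x_{k+1}-y_k\|\le t_{k+1}-s_k$. Hence
$$\|x_{k+1}-x_k\|\le t_{k+1}-t_k,\qquad \|x_{k+1}-x_0\|\le t_{k+1}.$$
By (13),
$$\|F(x_{k+1})\|\le\tfrac L2\big((t_{k+1}-s_k)^2+b_k^2\big). \tag{21}$$
Since $F'(x_{k+1})$ has an inverse of norm at most $1/(1-L_0t_{k+1})$, we obtain $\|y_{k+1}-x_{k+1}\|\le s_{k+1}-t_{k+1}$. This completes the induction.

Thus $\{x_k\}$ is a Cauchy sequence whose limit satisfies the stated bound. The right side of (21) tends to zero, so the limit solves (1). $\square$

**Remark 2.** Theorem 1 of [5] assumes Hypothesis 1, criterion (8), the inclusion $U[x_0,\delta_*]\subset\Omega$, the center Lipschitz condition on $\Omega$, and the Lipschitz condition on $\{p\in\Omega:\|p-x_0\|<1/L_0\}$. By Lemma 2, (7) then holds and $t_*<\delta_*\le1/L_0$. So Theorem 2 applies whenever that theorem does, with a smaller ball and a strictly smaller error bound at every step.

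We finish with uniqueness. This part is classical [4] and is included for completeness.

**Theorem 3.** *Under the assumptions of Theorem 1, $x_*$ is the only zero of $G$ in $U[x_0,\eta/H]$.*

**Proof.** Note that $\eta/H\le1/L$. Suppose that $\tilde x\ne x_*$ is another zero in the ball, and put $p_t=x_*+t(\tilde x-x_*)$.

If $L\eta=1/2$, then $X$ is a Hilbert space, and strict convexity gives $\|p_t-x_0\|<1/L$ for $0<t<1$. If $L\eta<1/2$, Taylor's formula shows that $s=\|x_*-x_0\|$ satisfies $s\le\eta+Ls^2/2$. This excludes $s=1/L$, and the same conclusion follows.

Hence $T=\int_0^1G'(x_0)^{-1}G'(p_t)\,dt$ satisfies $\|I-T\|<1$ and is invertible. This contradicts $T(\tilde x-x_*)=0$. $\square$

## 4. Examples

**Example 1** (the constant $1/2$ is optimal). Let $X=Y=\mathbb R$, $x_0=0$ and $G(x)=x-\eta-Lx^2/2$. If $L\eta>1/2$, there is no solution. If $L\eta=1/2$, then $G(x)=-\frac L2(x-2\eta)^2$, and each step of (2) multiplies the error by $2/9$. In that case (10) is an equality for every $k$.

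The next two constructions use bump functions. For an interval $J=[a,a+l]$, let $\Lambda_J$ be the $C^1$ function that vanishes outside $J$ and has second derivative $1$ on the first and last quarters of $J$ and $-1$ on the middle half. Then
$$\Lambda_J(a+\tfrac l2)=\frac{l^2}{16},\qquad \Lambda_J'(a+\tfrac l2)=0,\qquad \Lambda_J'(a+\tfrac l4)=\frac l4 .$$
A sum of such functions over disjoint intervals, with coefficients in $[0,1]$, has a $1$-Lipschitz derivative.

**Example 2** (order four is optimal). Let $0<\eta<1/2$, $v_0=\eta$ and $v_{j+1}=v_j^2/16$. On $\mathbb R$, define
$$G(x)=x-\sum_{j\ge0}\Lambda_{[v_j/2,\,3v_j/2]}(x),\qquad x_0=v_0.$$
Then $G(v_j)=v_j-v_{j+1}$ and $G'(v_j)=1$, and Theorem 1 applies with $L=1$. Method (2) gives $x_k=v_{2k}$ and $y_k=z_k=v_{2k+1}$. Thus $x_*=0$ and $x_{k+1}=x_k^4/16^3$. Order five therefore requires more than a Lipschitz first derivative.

We now show that the Hilbert space statement does not extend to all Banach spaces. In the construction, one coordinate of $z_0$ overshoots its limiting value. This creates a small error in a further coordinate. That error grows relative to the main error until the derivative becomes singular.

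**Theorem 4.** *Let $X=Y=\mathbb R^4$ with the $\ell^1$ norm. There is $\varepsilon>0$ such that, for every $\eta\in(1/2-\varepsilon,\,1/2]$, some map $G:X\to X$ has the following properties:*

1. *$G'(0)=I$, $\|G(0)\|=\eta$, and $G'$ is $1$-Lipschitz on $X$;*
2. *Method (2), started at $x_0=0$, reaches a point $y_m$ at which $G'(y_m)$ is singular.*

**Proof.** *The map.* Put $e_1=2/9+2^{-10}$ and $w_1=2^{-10}/e_1$, and define
$$e_{k+1}=\tfrac29e_k,\qquad w_{k+1}=w_k+\frac{w_k^2}{64},\qquad v_k=w_ke_k .$$
Since $w_k\to\infty$, there is a first index $m$ with $w_m>3$. For $1\le k<m$,
$$v_{k+1}=\frac29v_k+\frac{v_k^2}{288e_k}\le\Big(\frac29+\frac1{96}\Big)v_k<\frac{v_k}4. \tag{22}$$
Hence the intervals $J_k=[v_k/4,\,5v_k/12]$ for $1\le k<m$, together with $J_m=[v_m/3,\,v_m]$, are pairwise disjoint. For $\lambda\in[0,1]$, let
$$q=\sum_{k=1}^{m-1}\Lambda_{J_k}+\lambda\Lambda_{J_m}.$$
Both $q$ and $q'$ vanish at $0,v_1,\dots,v_m$. Moreover,
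$$q'(v_k/2)=0,\quad q(v_k/3)=\frac{v_k^2}{576}\quad(1\le k<m),\qquad q'(v_m/2)=\frac{\lambda v_m}6. \tag{23}$$

Let $\chi(s)=\frac12\max\{s-\frac14,0\}^2$ and $\psi(s)=\frac12\max\{s-\frac1{32},0\}^2$. Writing $\tau=\xi_1+\xi_2+\xi_3$, define
$$
G(\xi)=\begin{pmatrix}\xi_1-\eta\\ \xi_2-\chi(\xi_1)\\ \xi_3-\frac12\tau^2+\chi(\xi_1)+\psi(\xi_2)\\ (1-\tau)\xi_4-\psi(\xi_2)-q(\xi_4)\end{pmatrix}.
$$
Clearly $G'(0)=I$ and $\|G(0)\|=\eta$. The derivative is continuous and piecewise affine. On each piece,
$$
\partial_1^2G=(0,-\chi'',\chi''-1,0),\qquad \partial_2^2G=(0,0,\psi''-1,-\psi''),\qquad \partial_4^2G=(0,0,0,-q'').
$$
Every other second partial derivative equals $(0,0,-1,0)$ or $(0,0,0,-1)$. Since $\chi'',\psi''\in\{0,1\}$ and $|q''|\le1$, all these vectors have norm at most $1$. So each column of $G'$ is $1$-Lipschitz. The $\ell^1$ operator norm is the largest column norm, and property 1 follows.

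*The iterates for $\eta=1/2$.* Use the affine coordinates $(\xi_1,\xi_2,e,v)$, where $e=1-\tau$ and $v=\xi_4$. Replace the third component of $G$ by $-(G_1+G_2+G_3)$. The system becomes
$$g=\Big(\xi_1-\tfrac12,\quad \xi_2-\chi(\xi_1),\quad \tfrac12e^2-\psi(\xi_2),\quad ev-\psi(\xi_2)-q(v)\Big).$$
Its Jacobian is lower triangular with diagonal $(1,1,e,e-q'(v))$. Starting from $x_0=(0,0,1,0)$, we find
$$y_0=(\tfrac12,0,\tfrac12,0),\qquad z_0=(\tfrac12,\tfrac1{16},\tfrac13,0),$$
$$g(z_0)=(0,\tfrac1{32},\tfrac1{18}-2^{-11},-2^{-11}),\qquad x_1=(\tfrac12,\tfrac1{32},e_1,v_1).$$
The first two equations involve only $\xi_1$ and $\xi_2$, and they are now satisfied. These two coordinates therefore stay fixed. As $\psi(1/32)=0$, the method reduces to (2) for the map
$$(e,v)\mapsto\big(e^2/2,\ ev-q(v)\big).$$

Suppose that $x_k=(e_k,v_k)$ with $1\le k\le m$. The Jacobian at this point is
$$V=\begin{pmatrix}e_k&0\\ v_k&e_k\end{pmatrix},$$
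and the residual is $Vx_k/2$. So $y_k=x_k/2$. If $k<m$, then by (23) the Jacobian at $y_k$ is $V/2$, and hence $z_k=x_k/3$. The residual at $z_k$ is $Vx_k/18-(0,q(v_k/3))$. By (22) and (23),
$$x_{k+1}=\frac29x_k+\Big(0,\frac{2q(v_k/3)}{e_k}\Big)=(e_{k+1},v_{k+1}).$$
Thus the method reaches $y_m=(e_m/2,v_m/2)$ for every $\lambda\in[0,1]$, and
$$\det g'(y_m)=\frac{e_m^2}4\Big(1-\frac{\lambda w_m}3\Big).$$
This is positive for $\lambda=0$ and negative for $\lambda=1$. Therefore $\det G'(y_m)$ also has opposite signs at these two values.

*Perturbation of $\eta$.* The maps $G$ and $G'$ are jointly continuous in $(\xi,\eta,\lambda)$. For $\eta=1/2$ and every $\lambda\in[0,1]$, all matrices inverted in computing $y_m$ are nonsingular. By compactness of $[0,1]$, there is $\varepsilon>0$ such that $y_m$ is defined and continuous in $(\eta,\lambda)$ for $|\eta-1/2|<\varepsilon$. After decreasing $\varepsilon$, the opposite signs at $\lambda=0$ and $\lambda=1$ persist. For each such $\eta$, the intermediate value theorem gives a $\lambda$ with $\det G'(y_m)=0$. $\square$

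By Kantorovich's theorem, each of these equations has a solution, and Newton's method converges to it from the same starting point.

**Example 3** (numerical bounds). Let $X=Y=\mathbb R^n$ with the Euclidean norm. For an orthogonal matrix $W$ and a vector $f\neq0$, consider
$$G(\xi)=\xi-f-\tfrac12W\big(\xi_1|\xi_1|,\dots,\xi_n|\xi_n|\big)^T,\qquad x_0=0.$$
Here $G'(\xi)=I-W\operatorname{diag}(|\xi_i|)$, so $G$ is not twice differentiable at $x_0$. On every ball about $x_0$, the best constants are $L_0=L=1$ and $\eta=\|f\|$. By Remark 1, criterion (8) fails with these constants when $\|f\|\ge0.4$. Theorem 1 applies whenever $\|f\|\le0.5$, for all $n$ and $W$. Table 1 lists the resulting bounds.

**Table 1.** The a priori bound (10) for $\|x_k-x_*\|$, rounded upward.

| $\eta$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|
| 0.40 | $9.2\times10^{-2}$ | $1.4\times10^{-3}$ | $6.9\times10^{-9}$ | $3.8\times10^{-28}$ |
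| 0.45 | $1.5\times10^{-1}$ | $9.2\times10^{-3}$ | $1.3\times10^{-5}$ | $4.8\times10^{-15}$ |
| 0.50 | $2.3\times10^{-1}$ | $5.0\times10^{-2}$ | $1.1\times10^{-2}$ | $2.5\times10^{-3}$ |

## 5. Conclusions

For operators with a Lipschitz first derivative, the optimal convergence constant of Method (2) in Hilbert spaces is $1/2$, as for Newton's method. Over all Banach spaces, it is at least $0.493$ and strictly less than $1/2$; its exact value remains open. When the criterion of Theorem 1 holds strictly, the R-order is at least four, and no higher order can be guaranteed. With a center Lipschitz constant, Theorem 2 contains the convergence theorem of [5] and improves its error bounds.
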